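\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{On the degenerate distributions of Chatterjee's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee's rank correlation misses root-$n$ departures from independence, because the influence function of its population limit $\xi$ vanishes there. We ask where else it vanishes. Among laws with $\xi<1$, we prove that (a) it vanishes nowhere else if the covariate has connected support and the conditional distributions are atomless and vary continuously, (b) if the conditional distributions are stochastically ordered, or are supported on intervals, it vanishes exactly at the laws made of $k$ equal blocks, so that $\xi=1-1/k$, and (c) in general it vanishes at a continuum of laws, whose values of $\xi$ cover $[0,1/25]$, $[1/6,1/4]$, $[1/2,5/8]$ and $[2/3,1)$. When its bias is negligible, Lin and Han's test of $\xi\le\kappa$ has detection threshold $n^{-1/4}$ at such laws and $n^{-1/2}$ at all others. The main tools are Sard's lemma and a self-similar construction of copulas.
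\end{abstract}

\section{Introduction}

Let $(X,Y)\in\R^d\times\R$ have law $\P$, with a continuous joint distribution function and marginal distribution functions $F_X,F_Y$. Write $G_X(y):=\P(Y\ge y\mid X)$. The dependence measure of Dette et al.\ (2013) is
\[
\xi=\xi(\P):=6\int\Var[G_X(y)]\d F_Y(y).
\]
It equals $0$ exactly under independence, and $1$ exactly when $Y$ is a function of $X$. For $d=1$ and $n$ independent observations, Chatterjee (2021) estimates it by
\[
\overline\xi_n:=1-\frac{3}{n^2-1}\sum_{i=1}^n\big|R_{N(i)}-R_i\big|.
\]
Here $R_i$ is the rank of $Y_i$, and $N(i)$ indexes the right nearest neighbor of $X_i$, with $N(i)=i$ for the largest $X_i$.

Lin and Han (2022, Theorems 1.1 and 1.2, Proposition 1.2) proved that, for every fixed $\P$ with $\xi<1$, there is a $\sigma^2>0$ such that
\begin{equation}\label{eq:LH}
\sqrt n\,(\overline\xi_n-\E[\overline\xi_n])\to N(0,\sigma^2)\ \text{in distribution},\qquad
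\hat\sigma^2\to\sigma^2\ \text{in probability},
\end{equation}
where $\hat\sigma^2$ is an explicit rank statistic. This led them to the level-$\alpha$ test
\[
T:=\ind\big(\overline\xi_n>\kappa+z_{1-\alpha}\hat\sigma/\sqrt n\big)\quad\text{of}\quad H_0:\xi\le\kappa ,
\]
where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function. Their Proposition 1.3 gives its power along sequences with $\xi=\kappa+c/\sqrt n$. For $\kappa=0$ such sequences are not root-$n$ perturbations of the null law, and against root-$n$ perturbations the test is known to be powerless (see their Remark 1.5). One expects this defect to disappear for $0<\kappa<1$, where $\xi$ is no longer at an extreme value. Does it?

The question can be phrased through their H\'ajek representation of $\overline\xi_n$, whose summands are $F_Y(Y_i\wedge Y_{N(i)})+h(Y_i)$ with $h(y):=\E[G_X^2(y)]$. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $X$. The linear part of such a summand, scaled and centered, is
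\begin{equation}\label{eq:psi}
\psi:=12\,\E[F_Y(Y\wedge\tilde Y)\mid X,Y]-6\,\E[F_Y(Y\wedge\tilde Y)\mid X]+6h(Y)-2(2+\xi).
\end{equation}
Call $s=s(X,Y)$ a \emph{score} if it is bounded and has mean zero, and put $\mathrm d\P_t:=(1+ts)\d\P$ for small $t$. Then (Lemma \ref{lem:basic})
\begin{equation}\label{eq:expand}
\xi(\P_t)=\xi(\P)+t\,\E[\psi s]+O(t^2),
\end{equation}
so $\psi$ is the influence function of $\xi$. We call $\P$ \emph{degenerate} if $\psi=0$ almost surely. Laws with $\xi\in\{0,1\}$ are degenerate. Our three main results concern the laws in between. The first two hold in every dimension $d$.

\begin{theorem}[Continuous models]\label{thm:cont}
Suppose that the support of $X$ is connected. Suppose also that, on this support, the conditional law of $Y$ given $X=x$ has a version that is atomless for every $x$ and weakly continuous in $x$. Then $\P$ is degenerate if and only if $X$ and $Y$ are independent.
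\end{theorem}

We say that $\P$ is a \emph{$k$-block law} if $\R^d$ has a Borel partition $E_1,\ldots,E_k$ such that, for almost every $x\in E_j$, the law of $F_Y(Y)$ given $X=x$ is uniform on $[(j-1)/k,j/k]$. The case $k=1$ is independence.

\begin{theorem}[Quantization]\label{thm:block}
Suppose that $\xi<1$ and that, outside a null set of $x$, the conditional laws of $Y$ given $X=x$ satisfy one of the following:
\begin{itemize}
\item[(a)] the support of each is an interval, possibly a single point;
\item[(b)] any two are comparable in the usual stochastic order.
\end{itemize}
Then $\P$ is degenerate if and only if it is a $k$-block law for some $k\ge1$. In that case $\xi=1-1/k$.
\end{theorem}

\begin{theorem}[A continuum of degenerate laws]\label{thm:cont2}
Let $J:=[1/2,5/8]\cup[2/3,1]$. For every $\kappa\in J$ and every integer $k\ge1$, there is a degenerate law on $[0,1]^2$ with uniform marginals such that
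\[
\xi=\kappa/k^2\qquad\text{and}\qquad\E[\overline\xi_n]-\xi=O(n^{-1}).
\]
These values of $\xi$ include all of $(0,1/25]\cup[1/6,1/4]\cup J$. Each of them is also a limit of values attained by degenerate laws with piecewise constant densities.
\end{theorem}

The next proposition shows that degeneracy decides the detection threshold of $T$.

\begin{proposition}[Detection thresholds]\label{prop:power}
Let $d=1$ and $\xi(\P)=\kappa<1$, and assume $\E[\overline\xi_n]-\xi=o(n^{-1/2})$ under $\P$.
\begin{itemize}
\item[(i)] For every score $s$ and every $t_n=o(n^{-1/4})$,
\[
\P_{t_n}(T=1)=1-\Phi\big(z_{1-\alpha}-\sqrt n\,t_n\E[\psi s]/\sigma\big)+o(1).
\]
\item[(ii)] If $\P$ is degenerate, there is a score for which $\P_{t_n}(T=1)\to1$ whenever $t_n\to0$ and $n^{1/4}t_n\to\infty$.
\end{itemize}
Without the assumption on the bias, a degenerate $\P$ still satisfies $\limsup_n\P_{t_n}(T=1)\le\alpha$ for every score and every $t_n=o(n^{-1/4})$.
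\end{proposition}

Thus the threshold is $n^{-1/2}$ at a nondegenerate law (take $s=\psi$) and $n^{-1/4}$ at a degenerate one. For every $\kappa\in[2/3,1)$, for instance, the boundary of $H_0$ contains a law at which $T$ has asymptotic size $\alpha$ and behaves as it does at independence.

\begin{remark}\label{rem:ex}
None of the three hypotheses of Theorem \ref{thm:cont} can be dropped. The uniform law on a circle, whose conditional laws have atoms, is degenerate with $\xi=1/4$. A $2$-block law with $X$ uniform on $[0,1]$ lacks only continuity in $x$. A $2$-block law with $X$ uniform on two separated intervals, one for each block, lacks only connectedness.
\end{remark}

\begin{remark}
The Lipschitz condition in Proposition 1.1(ii) of Lin and Han (2022) implies weak continuity. It also excludes atoms, since it makes $\P(Y=y\mid X=x)$ a continuous function of $x$ with mean zero. Under their assumptions, then, $T$ has root-$n$ power in some direction at every law with $\xi=\kappa\in(0,1)$, provided that the support of $X$ is connected.
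\end{remark}

\begin{remark}
Condition (b) covers every model $Y=f(X)+\varepsilon$ with nonconstant noise independent of $X$. Such a model is degenerate exactly when $f(X)$ is uniform on finitely many points whose spacings are at least the diameter of the support of $\varepsilon$.
\end{remark}

\begin{remark}
We do not determine the full set of values of $\xi$ at degenerate laws. In particular, we have neither an example with $1/4<\xi<1/2$ nor a proof that none exists.
\end{remark}

\subsection{Related literature}

The closest earlier results are the following.
\begin{enumerate}
\item[(1)] At independence, Cao and Bickel (2020) and Shi et al.\ (2022) showed that Chatterjee's test has no power against regular root-$n$ alternatives, and Auddy et al.\ (2024) found the threshold $n^{-1/4}$. Proposition \ref{prop:power} locates the threshold at a general boundary law.
\item[(2)] Lin and Han (2022) and Kroll (2024) proved asymptotic normality under dependence. Lin and Han also showed that $\sigma^2=0$ only when $\xi=1$. This does not decide degeneracy, as independence already shows.
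\item[(3)] The influence function is not new. Dette and Han (2026), who credit its derivation to Klein et al., construct estimators that attain the efficiency bound $\E[\psi^2]$, and show that $\overline\xi_n$ generally does not. Normal inference with an efficient estimator needs $\E[\psi^2]>0$. Theorems \ref{thm:cont} and \ref{thm:block} decide this in the usual models, while at the laws of Theorem \ref{thm:cont2} with $\xi<1$ the asymptotic efficiency of $\overline\xi_n$ is zero.
\item[(4)] B\"ucher and Dette (2024) found trivial power against laws with $\xi=1$ that converge weakly to independence. That effect comes from the discontinuity of $\xi$ in the weak topology. Our alternatives converge in total variation.
\end{enumerate}
We know of no earlier study of degeneracy for $0<\xi<1$. Among our tools, stacking is the ordinal sum of copulas (Nelsen, 2006), and the function $C_\mu$ below is the continuous ranked probability score (Gneiting and Raftery, 2007). Filling a half-line with sums of a recursively defined set is an idea from the theory of continued fractions (Hall, 1947).

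\subsection{Proof sketch}

Put $U:=F_Y(Y)$. To a law $\mu$ on $[0,1]$ with distribution function $H$, attach the convex function
\begin{equation}\label{eq:C}
C_\mu(u):=\int_0^1\{\ind(u\le v)-H(v)\}^2\d v=\int_0^uH^2+\int_u^1(1-H)^2 .
\end{equation}
Its right derivative is $2H-1$, so it bends only on the support of $\mu$. Let $\mu_x$ be the law of $U$ given $X=x$. We will see that $\psi=6\{\varphi(U)-C_{\mu_X}(U)\}$ for one Lipschitz function $\varphi$. Degeneracy therefore means that each curve $C_{\mu_x}$ bends only where it meets the graph of $\varphi$.

If $\mu_x$ has no atoms, these meetings are tangential. By Sard's lemma, the tangent lines to $\varphi$ with a given slope have a null set of intercepts. The curves therefore cannot move continuously with $x$, which gives Theorem \ref{thm:cont}.

For Theorem \ref{thm:block} we use that the slope of $\varphi$ at $u$ is the average slope of the curves that bend at $u$. Under (a) or (b), this forces the lowest conditional law to occupy an initial interval by itself. We remove that interval and repeat.

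Theorem \ref{thm:cont2} rests on two operations that preserve degeneracy. Folding divides $\xi$ by $k^2$, and stacking with suitable weights adds the values of $1/(1-\xi)$. Every value in $J\setminus\{1\}$ arises by folding and then stacking values from $J\cup\{0\}$. This recursion is a contraction, and its fixed point supplies the laws.

\section{Proof of the main results}

\paragraph{Notation.}
Integrals without limits are over $[0,1]$, and $\|\cdot\|$ is the norm of $L^2[0,1]$. Let $H_x$ be the distribution function of $\mu_x$, let $C_x:=C_{\mu_x}$, and let $a_x\le b_x$ be the extreme points of $\supp\mu_x$. Define
\[
w(v):=\E[H_X(v)\{1-H_X(v)\}],\qquad m:=\int w=\frac{1-\xi}{6},\qquad\varphi:=2m-w .
\]
The formula for $m$ follows from $\E[H_X(v)]=v$. Sets of laws carry the weak topology.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] We have $\psi=6\{\varphi(U)-C_X(U)\}$ and $\E[\psi]=0$, and \eqref{eq:expand} holds. In particular, $\P$ is degenerate if and only if $C_X(U)+w(U)$ is almost surely constant.
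\item[(ii)] The function $\varphi$ is $1$-Lipschitz, $\varphi(0)=2m$, and almost surely
\begin{equation}\label{eq:balance}
\E[H_X(U)+H_X(U-)\mid U]=1+\varphi'(U).
\end{equation}
\item[(iii)] Let $\mathcal K$ be the support of the distribution of the random measure $\mu_X$. If $\P$ is degenerate, then $C_\mu=\varphi$ on $\supp\mu$ for every $\mu\in\mathcal K$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The two conditional expectations in \eqref{eq:psi} are $\int_0^U(1-H_X)$ and $\int(1-H_X)^2$. Twice the first minus the second is $U-C_X(U)$. Also $h(Y)=1-U-w(U)$ and $(2+\xi)/3=1-2m$. This gives the formula for $\psi$. Its mean is zero because $\E[C_X(U)]=\E[w(U)]=m$.

Keep $U=F_Y(Y)$ as defined under $\P$. Under $\P_t$, the laws of $X$ and $U$ are multiplied by $1+t\E[s\mid X]$ and $1+t\E[s\mid U]$, and $H_x(v)$ becomes
\[
H_x^t(v)=H_x(v)+t\,\E[\{\ind(U\le v)-H_x(v)\}s\mid X=x]+O(t^2),
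\]
uniformly in $x$ and $v$. For $e\in\{0,1\}$ we have $H(1-H)+(1-2H)(e-H)=(e-H)^2$. Adding the three first-order contributions gives $m(\P_t)=m+t\E[\{C_X(U)+w(U)\}s]+O(t^2)$, which is \eqref{eq:expand}.

(ii) We have $H_x^2(v)=\int_{[0,v]}\{H_x(u)+H_x(u-)\}\d\mu_x(u)$. Taking expectations,
\[
v-w(v)=\E[\{H_X(U)+H_X(U-)\}\ind(U\le v)].
\]
All claims follow, since $U$ is uniform and the sum in braces lies in $[0,2]$.

(iii) The map $\mu\mapsto C_\mu$ is continuous for the uniform norm, so $\mu\mapsto\int(C_\mu-\varphi)^2\d\mu$ is continuous. It vanishes at $\mu_X$ almost surely, hence on $\mathcal K$. Finally, $C_\mu-\varphi$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Under independence, $C_x(u)+w(u)=1/3$, so $\P$ is degenerate.

Conversely, let $\P$ be degenerate and let $\mathcal X$ be the support of $X$. The map $x\mapsto\mu_x$ is continuous on $\mathcal X$, so $\mu_x\in\mathcal K$ for every $x\in\mathcal X$. Each $\mu_x$ is also atomless. Indeed, $F_Y^{-1}(\{u\})$ is an interval, and its conditional probability is a nonnegative continuous function of $x$ with mean zero.

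Fix $v\in(0,1)$ and define
\[
L_x(v):=\min_{u\in[0,1]}\{C_x(u)-(2v-1)u\},\qquad f(u):=\varphi(u)-(2v-1)u .
\]
Let $A$ be the set of points at which $f$ either is not differentiable or has derivative zero. Since $f$ is Lipschitz, the Lebesgue measure of $f(A)$ is at most $\int_A|f'|=0$. This is Sard's lemma in one dimension.

Take $x\in\mathcal X$ and let $u$ be the smallest point with $H_x(u)=v$. Then $u\in\supp\mu_x$ and $C_x'(u)=2v-1$. By convexity and Lemma \ref{lem:basic}(iii), $L_x(v)=f(u)$. As $\mu_x$ has no atoms, there are support points $u_j\ne u$ with $u_j\to u$, and
\[
\frac{f(u_j)-f(u)}{u_j-u}=\frac{C_x(u_j)-C_x(u)}{u_j-u}-(2v-1)\to0 .
\]
Hence $u\in A$. So the continuous function $x\mapsto L_x(v)$ maps the connected set $\mathcal X$ into the null set $f(A)$, and must be constant.

The slopes of the convex function $C_x$ lie in $[-1,1]$, so $C_x(u)=\sup_{0<v<1}\{L_x(v)+(2v-1)u\}$. Thus $C_x$, and with it $H_x$, does not depend on $x$. Since $Y$ is almost surely a function of $U$, it is independent of $X$.
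\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
For a $k$-block law, rescaling the independent case gives $C_X(U)+w(U)=1/(3k)$. The law is therefore degenerate, with $\xi=1-1/k$.

Now let $\P$ be degenerate with $m>0$. Conditions (a) and (b) pass from $Y$ to $U$. We discard null sets of $x$ as needed. The key claim is:
\begin{quote}
$(*)$ There are $b>0$ and a law $\mu_*$ on $[0,b]$ such that $\mu_x=\mu_*$ whenever $a_x<b$.
\end{quote}

\textbf{Step I.} Proof of $(*)$ under (a). By Lemma \ref{lem:basic}(iii), $C_x=\varphi$ on $[a_x,b_x]$. Taking right derivatives,
\begin{equation}\label{eq:slope}
2H_x(u)=1+\varphi_+'(u)\qquad\text{for }a_x\le u<b_x .
\end{equation}
By \eqref{eq:C}, $\varphi(a_x)=C_x(a_x)\le b_x-a_x$. The function $u+\varphi(u)$ is nondecreasing, so
\begin{equation}\label{eq:length}
b_x\ge a_x+\varphi(a_x)\ge2m .
\end{equation}
Let $b\ge2m$ be the essential infimum of $b_X$. On $\{U<b\}$, \eqref{eq:slope} gives $2H_X(U)=1+\varphi'(U)$ almost surely. Comparing with \eqref{eq:balance}, we find that $\mu_x$ has no atom in $[0,b)$.

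If $a_x<a_y<b$, then \eqref{eq:slope} would give $0<H_x(a_y)=H_y(a_y)=0$. Hence all $x$ with $a_x<b$ share one value of $a_x$, which is $0$ because $U$ is uniform. If two of them had $b_x<b_y$, then $H_x=H_y$ on $[0,b_x)$ and $H_x=1>H_y$ on $[b_x,b_y)$. This would give $C_x(0)<C_y(0)$, whereas both equal $\varphi(0)$. So they share one law $\mu_*$, with support $[0,b_*]$ and $b_*\ge b$.

For every other $x$, \eqref{eq:length} gives $b_x\ge b+\varphi(b)$, and $\varphi(b)=C_{\mu_*}(b)>0$. The definition of $b$ now forces $b_*=b$.

\textbf{Step II.} Proof of $(*)$ under (b). Comparable pairs of laws form a closed set, so the compact set $\mathcal K$ is totally ordered. Let $\mu_*\in\mathcal K$ have the smallest mean, let $H_*$ be its distribution function, and let $b:=\max\supp\mu_*$. Then $H_*\ge H_x$. Consequently $H_*(u)\ge u$ and $0\in\supp\mu_*$. Also $b>0$, because $C_{\mu_*}(0)=2m>0$.

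By \eqref{eq:balance}, $\varphi'\le2H_*-1=C_{\mu_*}'$ almost everywhere. The functions $\varphi$ and $C_{\mu_*}$ agree at $0$ and at $b$, so equality holds almost everywhere on $(0,b)$. Using \eqref{eq:balance} again,
\[
H_X(U-)=H_*(U)\ge U\qquad\text{almost surely on }\{U<b\}.
\]
Suppose $a_x<b$. For every $\epsilon>0$ the set $\{u<b:H_x(u-)<\epsilon\}$ has positive $\mu_x$-measure, so the last display gives $a_x<\epsilon$. Thus $a_x=0$, and
\[
\int(1-H_x)^2=\varphi(0)=\int(1-H_*)^2 .
\]
Together with $H_x\le H_*$, this gives $\mu_x=\mu_*$.

\textbf{Step III.} Induction. By $(*)$, only $\mu_*$ charges $[0,b)$. As $U$ is uniform, $\mu_*$ is uniform on $[0,b]$ and $\P(\mu_X=\mu_*)=b$. Moreover $2m=C_{\mu_*}(0)=b/3$, so $b=6m$.

If $b<1$, condition on $\mu_X\ne\mu_*$ and map $[b,1]$ affinely onto $[0,1]$. This preserves (a) or (b), and divides both $C_X(U)$ and $w(U)$ by $1-b$. By Lemma \ref{lem:basic}(i) the new law is degenerate, with $m$ replaced by $m/(1-b)$. It therefore starts with a uniform block, whose length on the original scale is again $6m$. After finitely many repetitions the blocks exhaust $[0,1]$.
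\end{proof}

For Theorem \ref{thm:cont2}, take $X$ uniform on $[0,1)$ and $Y=U$. A law is then a Borel family $H=(H_x)$ of distribution functions on $[0,1]$ with $\int H_x(v)\d x=v$. Put
\[
\Theta:=1-3\{C_X(U)+w(U)\}=\xi+\psi/2,\qquad
V(H):=\sup_{x_0<x_1<\cdots}\ \sum_i\|H_{x_{i+1}}-H_{x_i}\|^2 .
\]
The law is degenerate with $\xi=\kappa$ if and only if $\Theta=\kappa$ almost surely. We use two operations.

\emph{Folding.} Let $\tau_k$ be the continuous map with $\tau_k(0)=0$ that sends each $[(j-1)/k,j/k]$ linearly onto $[0,1]$. The $k$-fold of $H$ keeps $X$, and replaces $U$ by its preimage under a branch of $\tau_k$ chosen uniformly and independently.

\emph{Stacking.} Given $H^1,\ldots,H^N$ and positive weights $p_j$ with sum one, cut $[0,1)$ into consecutive intervals $I_j$ of lengths $p_j$. With probability $p_j$, draw $(X,U)$ from $H^j$ and rescale both coordinates to $I_j$.

\begin{lemma}\label{lem:ops}
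\begin{itemize}
\item[(i)] The $k$-fold divides each of $\xi$, $\Theta$ and $V$ by $k^2$. It divides the $L^2$ distance between any two conditional distribution functions by $k$.
\item[(ii)] In a stack, $1-\Theta=p_j(1-\Theta^j)$ on $\{X\in I_j\}$, and $V\le2+\sum_jp_jV(H^j)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\delta_x(v):=H_x(v)-v$, $g(v):=\E[\delta_X^2(v)]=v(1-v)-w(v)$ and $\Lambda_x(u):=g(u)-2\int_0^u\delta_x$. The function $\varphi-C_x$ has the same derivative as $\Lambda_x$, and its integral is $m-1/6-\|\delta_x\|^2$. Hence
\begin{equation}\label{eq:Lambda}
\varphi(u)-C_x(u)=\Lambda_x(u)-\int\Lambda_x-\|\delta_x\|^2-\xi/6 .
\end{equation}
Checking increasing and decreasing branches separately, we see that folding replaces $\delta_x$ by $k^{-2}\tau_k'\cdot(\delta_x\circ\tau_k)$ almost everywhere. It therefore replaces $g$ by $k^{-2}g\circ\tau_k$ and $\Lambda_x$ by $k^{-2}\Lambda_x\circ\tau_k$. Since $|\tau_k'|=k$ and $\tau_k$ preserves Lebesgue measure, the claims follow from $\xi=6\int g$ and \eqref{eq:Lambda}.

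(ii) On $\{X\in I_j\}$, both $C_X(U)$ and $w(U)$ are $p_j$ times their values under $H^j$. In the sum defining $V$, the increments within $I_j$ contribute at most $p_jV(H^j)$. An increment from $I_i$ to $I_j$, $i<j$, contributes at most $p_i+\cdots+p_j$, and each weight occurs in at most two such bounds.
\end{proof}

The uniform law on a circle is, up to its marginals, the $2$-fold of a law with $\xi=1$. This proves the claim about it in Remark \ref{rem:ex}.

\begin{lemma}\label{lem:sum}
For each $\kappa\in J\setminus\{1\}$ there are $N\ge2$, integers $k_j\ge2$ and numbers $\lambda_j\in\{0\}\cup[2/3,1]$ such that
\begin{equation}\label{eq:rec}
\frac1{1-\kappa}=\sum_{j=1}^N\frac1{1-\lambda_j/k_j^2}.
\end{equation}
\end{lemma}

\begin{proof}
The possible summands are the numbers $1+r$ with $r$ in
\[
B:=\{0\}\cup\bigcup_{k\ge2}\Big[\frac2{3k^2-2},\frac1{k^2-1}\Big].
\]
The intervals with indices $k$ and $k+1$ overlap when $2(k+1)^2\le3k^2$, that is, for $k\ge5$. Hence $B$ contains $[0,\frac1{24}]$, $[\frac2{25},\frac18]$ and $[\frac15,\frac13]$. The pairwise sums of these three intervals are
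\[
[0,\tfrac1{12}],\quad[\tfrac2{25},\tfrac16],\quad[\tfrac4{25},\tfrac14],\quad[\tfrac15,\tfrac38],\quad[\tfrac7{25},\tfrac{11}{24}],\quad[\tfrac25,\tfrac23],
\]
and they cover $[0,2/3]$. As $0,1/3\in B$, sums of $N\ge2$ elements of $B$ cover $[0,N/3]$. The right side of \eqref{eq:rec} thus takes every value in
\[
\bigcup_{N\ge2}[N,4N/3]=[2,8/3]\cup[3,\infty),
\]
which is the range of $1/(1-\kappa)$ over $J\setminus\{1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont2}]
Let $J_0:=J\cup\{0\}$. Consider all collections $(H^\kappa)_{\kappa\in J_0}$ of laws with $V(H^\kappa)\le3$. They form a complete metric space under the distance $\sup_{\kappa,x}\|H^\kappa_x-\tilde H^\kappa_x\|$.

Define a map on this space as follows. The new $H^0$ is independence, and the new $H^1$ is the law with $U=X$. These have $V=0$ and $V=1$, and $\Theta=0$ and $\Theta=1$, respectively. For every other $\kappa$, fix one representation \eqref{eq:rec}. The new $H^\kappa$ is the stack of the $k_j$-folds of the laws $H^{\lambda_j}$, with weights
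\[
p_j:=\frac{1-\kappa}{1-\lambda_j/k_j^2}.
\]
By Lemma \ref{lem:ops} it has $V\le2+3/4$. Folding at least halves distances, and stacking multiplies them by $\sqrt{p_j}\le1$. So the map is a contraction, and it has a fixed point $(H^\kappa)$.

Let $\epsilon:=\sup_{\kappa\in J_0}\operatorname{ess\,sup}|\Theta^\kappa-\kappa|$, which is finite. For $0<\kappa<1$, Lemma \ref{lem:ops} gives, on the $j$th block,
\[
\Theta^\kappa-\kappa=p_j\,(\Theta^{\lambda_j}-\lambda_j)/k_j^2 .
\]
Hence $\epsilon\le\epsilon/4$, and $\epsilon=0$. Thus $H^\kappa$ is degenerate with $\xi=\kappa$, and its $k$-fold is degenerate with $\xi=\kappa/k^2$. All these laws have $V\le3$, so their bias is $O(n^{-1})$ by \eqref{eq:bias} below. The case $k=2$ covers $[1/6,1/4]$. The intervals $[2/(3k^2),1/k^2]$ with $k\ge5$ overlap and cover $(0,1/25]$.

It remains to prove the last assertion. Let $D\subset[0,1)$ be the set of values of $\xi$ at degenerate laws with piecewise constant densities. It contains $0$ and every $1-1/N$. By Lemma \ref{lem:ops}, it is closed under division by $k^2$ and under
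\[
(\kappa_1,\ldots,\kappa_N)\mapsto1-\Big(\sum_j\frac1{1-\kappa_j}\Big)^{-1},
\]
which corresponds to stacking with weights $p_j\propto1/(1-\kappa_j)$. The partial derivatives of this function are $p_j^2$, so it is $1$-Lipschitz in the maximum norm. By \eqref{eq:rec}, the number $\eta:=\sup_{\kappa\in J_0}\operatorname{dist}(\kappa,D)$ satisfies $\eta\le\eta/4$. So the closure of $D$ contains $J$, and hence every $J/k^2$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:power}}

Write $\E_t$ for expectation under $\P_t$.

\textbf{Step I.} For every score and every $t_n\to0$,
\begin{equation}\label{eq:power}
\P_{t_n}(T=1)=1-\Phi\big(z_{1-\alpha}-\sqrt n\,(\E_{t_n}[\overline\xi_n]-\kappa)/\sigma\big)+o(1).
\end{equation}
Couple a sample from $\P$ with one from $\P_{t_n}$, independently across observations, so that the number $M$ of differing observations has mean $O(n|t_n|)$. Primes refer to the second sample.

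Join consecutive $X$-values by edges, and give each edge the half-open interval between its two responses. Then $S:=\sum_i|R_{N(i)}-R_i|$ counts the pairs formed by an edge and a response in its interval. Let $\nabla_iS$ be the change in $S$ when observation $i$ is deleted. It is a signed sum of at most four counts, each at most $n$. Three of them count the responses in the intervals determined by $i$ and its two neighbors. The fourth counts the other edges whose intervals contain $Y_i$.

The two samples differ in $O(M)$ edges. For all but $O(M)$ indices $i$, observation $i$ and its neighbors are the same in both samples, and then $\nabla_iS'-\nabla_iS=O(M)$. The Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
\[
\Var[S'-S]\le\sum_i\E[(\nabla_iS'-\nabla_iS)^2]=O\big(\E[Mn^2+nM^2]\big)=O(n^3|t_n|).
\]
Thus $n\Var[\overline\xi_n'-\overline\xi_n]\to0$.

The statistic $\hat\sigma^2$ is a fixed quadratic polynomial in averages over indices $i$ or pairs $(i,j)$. Each averaged term is a product of rank comparisons and minima of normalized ranks, involving only these indices and their first three right neighbors. Changing one observation therefore changes $\hat\sigma^2$ by $O(n^{-1})$, so its values on the two samples differ by $O(M/n)$. Hence \eqref{eq:LH} also holds under $\P_{t_n}$, with the same $\sigma^2$. This proves \eqref{eq:power}.

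\textbf{Step II.} For every continuous law, with a universal constant in the remainder,
\begin{equation}\label{eq:bias}
\E[\overline\xi_n]=\xi-3\beta_n+O(n^{-1}),\qquad
\beta_n:=\frac1n\,\E\Big[\sum_i\|H_{X_{N(i)}}-H_{X_i}\|^2\Big].
\end{equation}
Indeed, deleting observation $2$ changes $N(1)$ with probability at most $1/(n-1)$, and $U_2$ is independent of the remaining sample. So $n^{-1}\E|R_{N(1)}-R_1|=\E|U_{N(1)}-U_1|+O(n^{-1})$. If $N(i)=j\ne i$, the conditional mean of $|U_j-U_i|$ given the covariates is
\[
\int H_{X_i}(1-H_{X_i})+\int H_{X_j}(1-H_{X_j})+\|H_{X_j}-H_{X_i}\|^2 .
\]
Summing over the edges gives $\E|U_{N(1)}-U_1|=2m+\beta_n+O(n^{-1})$, and \eqref{eq:bias} follows.

Since $\beta_n\ge0$, the last assertion of the proposition follows from \eqref{eq:expand}, \eqref{eq:power} and \eqref{eq:bias}.

\textbf{Step III.} Proof of (i). The assumption on the bias says that $\beta_n=o(n^{-1/2})$ under $\P$. With $\Delta:=F_X(x')-F_X(x)$,
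\[
\beta_n=(n-1)\iint_{x<x'}\|H_{x'}-H_x\|^2(1-\Delta)^{n-2}\d F_X(x)\d F_X(x').
\]
For small $t$, the density $1+ts$ lies in $[1/2,2]$, and $H^t_x=H_x+O(t)$ uniformly. In the corresponding formula for $\P_t$, the factor $(1-\Delta)^{n-2}$ is replaced by at most
\[
(1-\Delta/2)^{n-2}=\E[(1-\Delta)^Z],\qquad Z\sim\mathrm{Bin}(n-2,1/2).
\]
As $\P(Z<n/4)$ is exponentially small,
\[
\beta_n(\P_t)=O\Big(\E\Big[\frac{n}{Z+1}\,\beta_{Z+2}\Big]+t^2\Big)=o(n^{-1/2})+O(t^2).
\]
For $t_n=o(n^{-1/4})$, \eqref{eq:expand} and \eqref{eq:bias} now give $\E_{t_n}[\overline\xi_n]=\kappa+t_n\E[\psi s]+o(n^{-1/2})$. Insert this in \eqref{eq:power}.

\textbf{Step IV.} Proof of (ii). Let $\bar u_x:=1-\int H_x$ be the mean of $\mu_x$, and let $r(x)\in\{-1,1\}$ be the $\ell$th Rademacher function evaluated at $F_X(x)$. Take $s:=r(X)(U-\bar u_X)$. Then $\P_t$ leaves the law of $X$ unchanged, and $H^t_x=H_x+t\,r(x)K_x$, where
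\[
K_x(v):=\int_{[0,v]}(u-\bar u_x)\d\mu_x(u)=(v-\bar u_x)H_x(v)-\int_0^vH_x .
\]
Put $\gamma(v):=\E[r(X)\{1-2H_X(v)\}K_X(v)]$ and $\rho(v):=\E[s\mid U=v]$, so that $|\rho|\le1$. Then
\[
m(\P_t)=\int\big(w+t\gamma-t^2\E[K_X^2]\big)(1+t\rho).
\]
The coefficient of $t$ vanishes by degeneracy. The coefficient of $t^2$ is $\int\gamma\rho-\E\|K_X\|^2$. Here $\E\|K_X\|^2>0$, because $K_x=0$ only when $\mu_x$ is a point mass, and $\xi<1$. On the other hand, $\int|\gamma|\to0$ as $\ell\to\infty$, by Bessel's inequality and dominated convergence. For a large fixed $\ell$ we thus have $\xi(\P_t)=\kappa+ct^2+O(t^3)$ with $c>0$.

Finally, $\|K_x-K_{x'}\|\le3\|H_x-H_{x'}\|$, and $r$ changes sign finitely often. So $\beta_n(\P_t)=O(\beta_n+n^{-1})=o(n^{-1/2})$, uniformly for small $t$. If $t_n\to0$ and $n^{1/4}t_n\to\infty$, then $\sqrt n\,(\E_{t_n}[\overline\xi_n]-\kappa)\to\infty$, and \eqref{eq:power} completes the proof. \qed

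\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Auddy, A., Deb, N., and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli}, 30. arXiv:2104.15140.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item B\"ucher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.
\item Cao, S. and Bickel, P. J. (2020). Correlations with tailored extremal properties. arXiv:2008.10177.
\item Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116:2009--2022.
\item Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.
\item Dette, H., Siburg, K. F., and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.}, 40:21--41.
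\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.}, 102:359--378.
\item Hall, M., Jr. (1947). On the sum and product of continued fractions. \emph{Ann. of Math.}, 48:966--993.
\item Kroll, M. (2024). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547.
\item Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.
\item Nelsen, R. B. (2006). \emph{An Introduction to Copulas}, 2nd edition. Springer.
\item Shi, H., Drton, M., and Han, F. (2022). On the power of Chatterjee's rank correlation. \emph{Biometrika}, 109:317--333.
\end{list}

\end{document}
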